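# Spacing over significance: minimax change-point localisation for general classes of changes in independent data and m-dependent Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a change-point be located when the change itself must be learnt from the data? We answer this for every class of changes in the law of independent observations. Suppose that one change lies at a distance of order $\delta$ from both ends of the sample. Let $e^{-\Lambda}$ be the smallest level at which a distribution-free two-sample test with of order $\delta$ observations keeps a fixed power over the class. The minimax localisation error at fixed confidence is then $\delta/(1+\Lambda)$, up to rounding and constant factors in the error, the sample size and the error probability. The upper bound converts any sufficiently powerful two-sample statistic into a multiple change-point estimator with confidence intervals.

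We then treat the second-order structure of a centred $m$-dependent Gaussian series of length $T$ and any dimension. Its autocovariances are unknown, but bounds on $m$ and on the covariance norm are given. For any compact, sign-symmetric class of changes of bounded operator norm, one determinantal function $\Phi$ gives both the minimal spacing, $\Phi_\delta\gtrsim\log(T/\delta)$, and the minimax simultaneous error, $\delta\log(T/\delta)/\Phi_\delta$. Here the bounds match up to constant factors, including factors in the spacing and the jump size, and an additive $O(m)$. The procedures are not computationally efficient.

## 1 Introduction

Segmenting a time series involves counting its change-points and locating them. Cho and Fryzlewicz (2015) studied both tasks for the second-order structure of a high-dimensional series. Their Sparsified Binary Segmentation (SBS) adds up those CUSUM statistics of wavelet periodograms and cross-periodograms that exceed a threshold. In their simulations, this sum and the maximum counted change-points about equally well, but the sum located them better. Their theory, stated for spacings of order $T^\Theta$ with $\Theta>3/4$, does not explain the difference, as its rates ignore how many sequences change. This raises a general question: how much location accuracy can be gained by pooling evidence?

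We first recall what is known. For a univariate Gaussian mean, a detectable jump of size $\kappa$ can be located at the oracle rate $\kappa^{-2}$ (Verzelen et al., 2023). For sparse high-dimensional means, Liu et al. (2021) and Pilliat et al. (2023) found the detection boundary; see also Maeng et al. (2026). For covariance changes of operator norm $\kappa$ in dimension $p$, Wang et al. (2021) nearly attained the oracle rate when $\delta\kappa^2\gtrsim p\log T$. Moen (2024) studied testing for sparse covariance changes, and Zhang and Chan (2023) located sparse spectral changes. Each of these results concerns one structure.

Pilliat et al. (2023) also gave a generic scheme, which locates a change to within the shortest window on which a test detects it. That guarantee does not improve when longer segments are available for learning the change. Learning a classifier for this purpose was proposed by Londschien et al. (2023). For several specific classes, Gerber and Polyanskiy (2024) found the trade-off between training size and the size of a batch to be classified, and Gerber et al. (2023) obtained optimal tests from classifiers. These are the closest precedents that we know.

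In this paper we introduce Test-Trained Segmentation (TTS). Given any two-sample statistic whose typical p-value on segments of length of order $\delta$ is a sufficiently small $e^{-\Lambda}$, it locates the change with error $O(\delta/\Lambda)$ (Theorem 1). For independent observations, this is minimax optimal for every class of changes once the best statistic is used (Theorem 2). Counting thus needs a p-value below a threshold, whereas localisation keeps improving as the p-value falls.

For $m$-dependent Gaussian series with bounded covariance, we give a formula for the relevant exponent, with upper and lower bounds for multiple change-points (Theorems 3 and 4). The dimension is unrestricted, and no sparsity or other structure is imposed on the autocovariances themselves.

Several ingredients have antecedents. Turning a test into a predictor goes back to Yao (1982). We also use testing by betting (Shekhar and Ramdas, 2024), averaging of sequential predictors (Yang and Barron, 1999), and a paired ghost sample (Steinke and Zakynthinou, 2020). The function $\Phi$ is the optimised second moment of Ingster's lower-bound method (Ingster and Suslina, 2003). Reverse hypercontractivity was applied to testing by Liu et al. (2018). For Gaussian mean shifts, Theorem 2 of arXiv:2612.47594 already compares the optimised second moment with the testing error by this route, and we claim no novelty for that step.

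Section 2 presents TTS in a generic setting, Section 3 applies it to Gaussian time series, and Section 4 works out two examples. All proofs are in the appendices. Numerical constants have not been optimised.

## 2 The TTS algorithm in a generic setting

Let $Z_1,\dots,Z_J$ be independent elements of a measurable space, with change-points $0=k_0<k_1<\dots<k_N<k_{N+1}=J+1$. We assume that $Z_j\sim P_q$ for $k_q<j<k_{q+1}$, while each $Z_{k_q}$ may have any law. The local spacing is
$$L_q=\min(k_q-k_{q-1},\,k_{q+1}-k_q).$$
The $Z_j$ may be separated blocks of a finitely dependent series, with arbitrary dependence inside each block.

### 2.1 Segmentation with a trained score

For each $r\in\{4,8,16,\dots\}$, a *training rule* maps two samples $x_1,\dots,x_r$ and $y_1,\dots,y_r$ to a number $H$ and a positive function $g(x,y)$. It may use independent auxiliary noise. We shall construct rules with the following properties.

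- **(A1)** If both samples come from the same $P_q$, then $\mathbb Ee^H\le1$.
- **(A2)** Every possible output $g$ satisfies $\int g\,d(P_q\otimes P_q)\le1$ for all $q$.
- **(A3)** If the samples come from $P_{q-1}$ and $P_q$ respectively, and $L_q/192\le r\le L_q$, then with probability at least $1-\rho_q$,
$$H\ge\lambda_q\quad\text{and}\quad\int g^{-1}\,d(P_{q-1}\otimes P_q)\le e^{-H/(7r)}.$$

Write $C_{r,i}=\{(i-1)r+1,\dots,ir\}$ and $W_{r,i}=C_{r,i-1}\cup C_{r,i}\cup C_{r,i+1}$, and fix $\alpha\in(0,1)$.

**TTS algorithm**

**Step 1.** For every window $W_{r,i}\subset[1,J]$, train on the observations in $C_{r,i-1}$ and $C_{r,i+1}$. Call the window significant if $H\ge\log\{J^2/(\alpha r^2)\}$.

**Step 2.** Visit the significant windows in order of increasing length, and keep each one that is disjoint from those already kept. Choose one point in each kept window, obtaining $\tilde k_1<\dots<\tilde k_{\hat N}$. Let $\tilde L_q$ be their local spacings.

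**Step 3.** For each $q$, let $R$ be the largest power of two not exceeding $\tilde L_q/8$, and let $C_{R,i}$ contain $\tilde k_q$. Train on $C_{R,i-5}$ and $C_{R,i+2}$, and put $\hat\gamma_q=H/(14R)$.

**Step 4.** With $a=(i-2)R$, let $\hat k_q$ minimise
$$\sum_{a<j\le t}\{\log g(Z_{j-3R},Z_j)-\hat\gamma_q\}\qquad\text{over }a\le t\le a+3R.$$

If Step 3 cannot be carried out, set $\hat k_q=\tilde k_q$. Steps 1 and 2 follow the shortest-window principle of Baranowski et al. (2019) and Pilliat et al. (2023). The gain in accuracy comes from Steps 3 and 4.

### 2.2 Training from an arbitrary statistic

Let $S_n$ be any real function of two samples of size $n$, such as the aggregated statistic of SBS. Put $K=2n$ and $r=4n$. For a list $z$ of $K$ pairs $z_j=(x_j,y_j)$, write
$$S(z)=S_n(x_1,\dots,x_n;\,y_{n+1},\dots,y_{2n}).$$
There are $2^K$ ways of swapping entries within pairs. Let $\mathrm{pv}(z)$ be the proportion of them that give a statistic at least $S(z)$.

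Let $F_j$ be the average of $\mathrm{pv}^{-1/2}$ over all swaps in pairs $j+1,\dots,K$, and define
$$\psi_j=F_j/F_{j-1}-1,\qquad h=\log(F_K/F_0)=\sum_{j=1}^K\log(1+\psi_j).$$
Since $F_{j-1}$ is the average of $F_j$ over the swap of pair $j$, we have $|\psi_j|<1$, and this swap changes the sign of $\psi_j$.

Arrange the $2K$ training pairs as $z_j^0,z_j^1$, $j\le K$. For $c\in\{0,1\}^K$, let $z^c=(z_j^{c_j})_j$. Let $\psi_{j,c}(x,y)$ be the value of $\psi_j$ at $z^c$ with its $j$th pair replaced by $(x,y)$. The rule returns
$$H=2^{-K}\sum_ch(z^c),\qquad g=1+\bar\psi/7,\qquad\text{where }\ \bar\psi=\frac1{K2^K}\sum_{j,c}\psi_{j,c}.\tag{1}$$

### 2.3 Consistency and optimality

Say that $S_n$ *separates $(P,Q)$ with exponent $\Lambda$ and error $\beta$* if, for some $t$,
$$(P^n\otimes Q^n)(S_n<t)\le\beta,\qquad M^{2n}(S_n\ge t)\le e^{-\Lambda},\qquad M=\tfrac12(P+Q).$$
The algorithm does not need to know $t$, $\Lambda$ or $\beta$.

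**Theorem 1.** Suppose that, for every $q$ and every power of two $n\in[L_q/768,L_q/4]$, the statistic $S_n$ separates $(P_{q-1},P_q)$ with exponent $\Lambda_q$ and error $\beta_q$. Suppose also that $L_q\ge384$ and
$$\Lambda_q\ge64\log\{21J/(\alpha L_q)\}.$$
Run TTS with rule (1). There is an event $\Omega$ of probability at least $1-2\alpha-14\sum_q\beta_q$ on which $\hat N=N$ and $1/\hat\gamma_q\le32L_q/\Lambda_q$ for all $q$. Moreover, for all $q$ and $u>0$,
$$\mathbb P\big(\Omega,\ |\hat k_q-k_q|\ge1+u/\hat\gamma_q\big)\le12e^{-u}.\tag{2}$$

As $\hat\gamma_q$ is observed, (2) also provides confidence intervals.

Now let $\mathcal C$ be any class of pairs $(P,Q)$. Let $\Lambda^*(n,\beta)$ be the supremum of those $\Lambda$ for which some test, based on two samples of size $n$, has power at least $1-\beta$ on $\mathcal C$ and level $e^{-\Lambda}$ under every common law.

For localisation, take $3\delta$ independent observations, the first $k\in[\delta,2\delta]$ from $P$ and the others from $Q$. Let $\epsilon^*(\delta,\beta)$ be the least integer $\epsilon\ge0$ for which some estimator has $\mathbb P(|\hat k-k|>\epsilon)\le\beta$ for all such $k$ and all $(P,Q)\in\mathcal C$.

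**Theorem 2.** For every class $\mathcal C$, integer $\delta\ge384$ and $\beta\in(0,1/17)$,
$$\epsilon^*(\delta,17\beta)\le1+\frac{64\,\delta\log(63/\beta)}{\Lambda^*(\lceil\delta/768\rceil,\beta)},\qquad 2\epsilon^*(\delta,\beta)+1\ge\frac{\delta}{1+4\Lambda^*(3\delta,4\beta)}.$$

No moment, dimension or smoothness condition is involved. Together with the trivial bound $\epsilon^*\le\delta$, this is the law stated in the abstract.

## 3 The TTS algorithm for Gaussian time series

Let $X_1,\dots,X_T\in\mathbb R^p$ be centred and jointly Gaussian, with change-points $0=\eta_0<\dots<\eta_{N+1}=T$ and local spacings $\delta_q$. We assume the following for a known integer $m\ge1$.

- **(B1)** $\operatorname{cov}(X_s,X_t)=0$ for $|s-t|\ge m$, and the covariance matrix of the stacked sample is at most $2I$.
- **(B2)** $\operatorname{cov}(X_s,X_t)=\Gamma_q(s-t)$ whenever $\eta_q+m\le s,t\le\eta_{q+1}-m+1$. Here $\Gamma_q(-h)=\Gamma_q(h)^\top$, and $\Gamma_q(h)=0$ for $|h|\ge m$.

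Any known covariance bound reduces to $2I$ by rescaling. The $\Gamma_q$ are unknown, and transitions near the change-points are restricted only by (B1). Subject to the covariance bound, this includes the multivariate wavelet model of Cho and Fryzlewicz (2015) with finitely many scales and compactly supported wavelets.

Write $\Delta_q=\Gamma_q-\Gamma_{q-1}$. For such a sequence $\Delta$, let $\Delta^{[n]}$ be the block Toeplitz matrix $(\Delta(s-t))_{s,t\le n}$.

**Definition 1.** A *class of changes* is a nonempty compact set $\mathcal D=-\mathcal D$ of nonzero sequences of this kind, each satisfying $\sup_n\|\Delta^{[n]}\|_{\rm op}\le1/2$. Its *exponent* is
$$\Phi_n(\mathcal D)=\log\min_\pi\iint\det\big(I-\Delta^{[n]}\Delta'^{[n]}\big)^{-1/2}\,\pi(d\Delta)\,\pi(d\Delta'),\tag{3}$$
where the minimum is over probability measures on $\mathcal D$.

### 3.1 A complex alternative to the cross-periodogram

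Put $J=\lfloor T/(4m)\rfloor$, $Z_j=(X_{4mj-3m+1},\dots,X_{4mj-m})$ and $k_q=\lceil\eta_q/(4m)\rceil$ for $q\le N$. When the spacings are at least $4m$, these blocks follow the model of Section 2 with $P_q=N(0,\Gamma_q^{[2m]})$. We set $\hat\eta_q=4m\hat k_q$.

SBS replaces a cross-product by the square of a sum or difference of two series. We instead combine two *time blocks*, using an imaginary coefficient:
$$w(x,y)=(y+\mathrm ix)/2.$$
For independent centred blocks, the pseudo-covariance $\mathbb Eww^\top$ equals $(\operatorname{cov}y-\operatorname{cov}x)/4$. The mean of a holomorphic polynomial in a centred Gaussian vector depends only on this matrix. The unknown baseline therefore cancels exactly, in any dimension.

Given $w_1,\dots,w_r\in\mathbb C^{2mp}$, split each into its first and second halves $w_j',w_j''$. Define $v=Bw$ by
$$v_j=(e^{\mathrm i\pi/6}w_j''+e^{-\mathrm i\pi/6}w_{j+1}')/\sqrt2,\qquad j=1,\dots,r-1.$$
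Take countably many classes $\mathcal D_l$ with positive weights $\omega_l$ summing to one. For $n=(r-1)m$, let $\pi_l$ attain (3) for $\mathcal D_l$, and put
$$f_l(w)=e^{-\Phi_n(\mathcal D_l)/2}\int\exp\big(\tfrac12v^\top\Delta^{[n]}v\big)\,\pi_l(d\Delta),\qquad F=\sum_l\omega_l|f_l|^2.$$

Throughout, $\zeta$ is a fresh complex Gaussian vector whose real and imaginary coordinates are independent $N(0,1/2)$ variables. Write
$$w^\circ=w/2+\sqrt3\,\zeta/2,\qquad\mathcal KF(w)=\mathbb EF(w^\circ).$$
Let $G=\mathcal KF$ and $G_j(w_1,\dots,w_j)=\mathbb EG(w_1,\dots,w_j,\zeta_{j+1},\dots,\zeta_r)$. From the training data form $V_j=w(x_j,y_j)^\circ$ and
$$g_j(\cdot)=G_j(V_1,\dots,V_{j-1},\cdot)/G_{j-1}(V_1,\dots,V_{j-1}).$$
The rule returns
$$H=\log G(V_1,\dots,V_r),\qquad g(x,y)=\prod_{j=1}^r\{\mathcal Kg_j(w(x,y))\}^{1/r}.\tag{4}$$

### 3.2 Consistency and optimality

**Theorem 3.** Assume (B1)–(B2). Suppose that, for every $q$, we have $\delta_q\ge1600m$ and there is an index $l$ such that $\Delta_q/128\in\mathcal D_l$ and
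$$\Lambda_q:=\Phi_{\lceil\delta_q/1280\rceil}(\mathcal D_l)-\log(1/\omega_l)\ \ge\ 8\log\{16T/(\alpha\delta_q)\}.$$
Run TTS with rule (4). There is an event $\Omega$ of probability at least $1-2\alpha$ on which $\hat N=N$, and for all $q$ and $u>0$,
$$\mathbb P\big(\Omega,\ |\hat\eta_q-\eta_q|\ge8m+6u\,\delta_q/\Lambda_q\big)\le12e^{-u}.$$

The algorithm is told neither the spacings nor the class to which each change belongs.

Let $\mathcal P(\delta,\mathcal D)$ denote the models satisfying (B1)–(B2) with all spacings at least $\delta$ and all $\Delta_q\in\mathcal D$.

**Corollary 1.** Let $\delta\ge1600m$, $n=\lceil\delta/1280\rceil$ and $\Phi_n(\mathcal D)\ge8\log\{16T/(\alpha\delta)\}$. Run TTS with the single class $\mathcal D$. Uniformly over $\mathcal P(\delta,128\mathcal D)$, with probability at least $1-3\alpha$,
$$\hat N=N,\qquad\max_q|\hat\eta_q-\eta_q|\le8m+\frac{48\,\delta\log\{12T/(\alpha\delta)\}}{\Phi_n(\mathcal D)}.$$

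**Theorem 4.** Let $\mathcal D$ be a class of changes and let $1\le\epsilon\le\delta\le T/3$ be integers. Every estimator, randomised or not, satisfies the following bounds, with suprema over $\mathcal P(\delta,\mathcal D)$:
$$\sup\mathbb P(\hat N\ne N)\ge\frac12-\frac14\Big(\frac{e^{\Phi_\delta(\mathcal D)}-1}{\lfloor T/\delta\rfloor-1}\Big)^{1/2},\tag{5}$$
$$\sup\mathbb P\Big(\hat N\ne N\text{ or }\max_q|\hat\eta_q-\eta_q|\ge\frac\epsilon2\Big)\ge1-\Big(1-\tfrac14e^{-\epsilon\Phi_{2\delta}(\mathcal D)/\delta}\Big)^{\lfloor T/(3\delta)\rfloor}.\tag{6}$$

By (5), reliable counting requires $\Phi_\delta\ge\log(T/\delta)-O(1)$. The right side of (6) exceeds $1/5$ whenever $\epsilon\le\delta\log\lfloor T/(3\delta)\rfloor/\Phi_{2\delta}$. Corollary 1 is thus optimal in the sense stated in the abstract. Both lower bounds use a *known white-noise baseline*, so unknown autocovariances cost only these constants and the additive $O(m)$.

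## 4 Two examples

Both examples have $m=1$.

**(M1) Dense changes with $p>T$.** Let $p=2k$ and $0<a\le1/2$. Let $\mathcal D$ consist of the matrices
$$a\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad O\text{ orthogonal of order }k.$$
The dependence between two groups of series changes, in an unknown orientation.

**Proposition 1.** For $n\le k$, we have $\Phi_n=-\tfrac12n(n+1)\log(1-a^4)$.

Hence, for $k\ge T$ and large $T/\delta$, the minimal spacing is of order $a^{-2}\sqrt{\log(T/\delta)}$. For fixed $a$, this is only $\sqrt{\log T}$. Above that spacing, the minimax simultaneous error is of order
$$\frac{\log(T/\delta)}{\delta a^4},$$
up to an additive constant. It decreases with the spacing, which a shortest-window guarantee does not capture. It does not decrease with $p$, although with known covariances the error would vanish as $p\to\infty$.

**(M2) Sparse changes.** This is the situation that motivates SBS. Let $d=p(p+1)/2$, and identify $\Delta$ with the vector $\theta\in\mathbb R^d$ having coordinates $\Delta_{jl}$ for $j<l$ and $\Delta_{jj}/\sqrt2$. For $1\le s\le d$ and $0<\kappa\le1/8$, let $\mathcal D$ consist of those $\theta$ with at most $s$ nonzero coordinates and $\kappa\le|\theta|\le2\kappa$.

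**Proposition 2.** Let $\varphi(t)=\min\{t,\,(s^2/d)(\cosh(t/s)-1)\}$. There is a universal $c>0$ such that, for $n\ge2$,
$$\varphi(cn\kappa^2)-\log4\le\Phi_n\le\varphi(4n\kappa^2).$$

Above the detection boundary, the error scale $\delta/\Phi_\delta$ is therefore
$$\max\Big\{\frac1{\kappa^2},\ \frac{\delta d}{s^2\{\cosh(\delta\kappa^2/s)-1\}}\Big\},$$
up to constant factors, including one in $\kappa$. This is of order $d/(\delta\kappa^4)$ when $\delta\kappa^2\le s$. It then falls exponentially, and reaches the oracle rate $\kappa^{-2}$ when $\delta\kappa^2$ is of order $s\log(ed/s)$.

## Appendix A. Proofs of Theorems 1 and 2

We first analyse the algorithm for any training rule.

**Lemma 1.** Assume (A1)–(A3), with $L_q\ge384$ and $\lambda_q\ge2\log(192J/L_q)+\log(1/\alpha)$ for all $q$. There is an event $\Omega$ of probability at least $1-\alpha-7\sum_q\rho_q$ on which $\hat N=N$ and $\hat\gamma_q\ge\lambda_q/(2L_q)$ for all $q$, and for which (2) holds.

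**Proof.** *The event.* By (A1) and Markov's inequality, the probability that some window containing no $k_q$ is significant is at most
$$\sum_r\frac Jr\cdot\frac{\alpha r^2}{J^2}\le\alpha.$$
Let $r_q\ge4$ be the largest power of two not exceeding $L_q/96$. Let $W_q$ be the window of scale $r_q$ whose middle third contains $k_q$.

Call $(R,i)$ a candidate for $q$ if $R$ is a power of two in $[L_q/18,L_q/7]$ and $k_q\in W_{R,i}$. There are at most six candidates. For each of them, $C_{R,i-5},\dots,C_{R,i+2}$ lie at distance less than $7R\le L_q$ from $k_q$, and so contain no other change-point.

Let $\Omega$ be the event that no window without a change-point is significant, and that the conclusions of (A3) hold for every $W_q$ and for the Step 3 training of every candidate. It has the stated probability.

*Counting.* On $\Omega$, the window $W_q$ is significant, because $r_q>L_q/192$. It therefore meets a kept window of length at most $3r_q$, possibly itself. That window contains a change-point and lies within $5r_q<L_q$ of $k_q$. So it contains $k_q$ and no other change-point. Kept windows are disjoint and each contains a change-point. Hence $\hat N=N$ and $|\tilde k_q-k_q|<L_q/32$.

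Each gap is thus estimated with relative error at most $1/16$. It follows that $15L_q/256<R\le17L_q/128$ in Step 3. In particular $|\tilde k_q-k_q|<R$, so the chosen $(R,i)$ is a candidate. This gives $\hat\gamma_q\ge\lambda_q/(2L_q)$.

*Localisation.* Fix a candidate and condition on a training outcome for which (A3) succeeds. Write $\gamma=H/(14R)$. The summands $\ell_j$ of Step 4 use disjoint pairs of observations outside the training set, so they are independent. By (A2) and (A3),
$$\mathbb Ee^{\ell_j}\le e^{-\gamma}\quad(j<k_q),\qquad\mathbb Ee^{-\ell_j}\le e^{-\gamma}\quad(j>k_q).$$
If a minimiser $t$ satisfies $t\le k_q-1-u/\gamma$, then $\sum_{t<j<k_q}(\ell_j+\gamma)\ge u$. The exponentials of these sums form a nonnegative supermartingale as $t$ decreases. By Ville's inequality, this event has probability at most $e^{-u}$.

Likewise, $t\ge k_q+u/\gamma$ implies $\sum_{k_q<j\le t}(\gamma-\ell_j)\ge u$, which has probability at most $e^{-u}$. Neither argument involves $Z_{k_q}$. Summing over the six candidates proves (2). ∎

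**Lemma 2.** Rule (1) satisfies (A1) and (A2). Under the assumptions of Theorem 1, it satisfies (A3) with $\lambda_q=\Lambda_q/16$ and $\rho_q=2\beta_q+3e^{-\Lambda_q/64}$.

**Proof.** Under a common law, swap invariance gives $\mathbb Ee^{h(z^c)}=1$, and (A1) follows from Jensen's inequality. The function $\bar\psi$ is antisymmetric, which gives (A2). For (A3), drop the index $q$ and let the pairs have law $P\otimes Q$.

*$H$ is large.* After uniformly random swaps, the $2n$ arguments of $S_n$ are independent with law $M$. The proportion of swaps giving a statistic at least $t$ therefore has mean at most $e^{-\Lambda}$. Consequently
$$\mathbb P\{\mathrm{pv}(z^c)>e^{-\Lambda/2}\}\le\beta+e^{-\Lambda/2}.$$
Under uniform swaps, $\mathrm{pv}$ is stochastically at least uniform on $(0,1)$. Hence $F_0\le2$ and $h\ge\frac12\log(1/\mathrm{pv})-\log2$.

By Markov's inequality, outside an event of probability $2\beta+2e^{-\Lambda/2}$, at least half of the $c$ have $\mathrm{pv}(z^c)\le e^{-\Lambda/2}$. Then $H\ge\Lambda/8-\log2\ge\Lambda/16$.

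*The evidence carries over to fresh data.* Define
$$b_{j,c}=2\log\int\sqrt{1+\psi_{j,c}}\,d(P\otimes Q),\qquad b=2^{-K}\sum_{j,c}b_{j,c},$$
$$U_c=\frac12\sum_j\big[\log\{1+\psi_{j,c}(z_j^{1-c_j})\}-b_{j,c}\big].$$
Given $z^c$, the unused pairs $z_j^{1-c_j}$ are independent with law $P\otimes Q$. Hence $\mathbb Ee^{U_c}=1$.

Now $\psi_{j,c}(z_j^{1-c_j})=\psi_j(z^{c'})$, where $c'$ is $c$ with bit $j$ flipped. For each $j$, this flip is a bijection of $\{0,1\}^K$. Therefore
$$2^{-K}\sum_cU_c=(H-b)/2.$$
Jensen's inequality gives $\mathbb Ee^{(H-b)/2}\le1$, so $H-b\le\Lambda/32$ except with probability $e^{-\Lambda/64}$. Outside both exceptional events, $b\ge H/2$.

*Conclusion.* For $|x|\le1$,
$$1+\frac x2-\sqrt{1+x}=\frac{x^2}{2(1+\sqrt{1+x})^2}\ge\frac{x^2}{12}.$$
Thus $b_{j,c}\le\int(\psi_{j,c}-\psi_{j,c}^2/6)\,d(P\otimes Q)$. By concavity,
$$\int(\bar\psi-\bar\psi^2/6)\,d(P\otimes Q)\ge b/K\ge H/r.$$
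Finally, $(1+x)^{-1}\le1-x+7x^2/6$ for $x\ge-1/7$. This gives $g^{-1}\le1-(\bar\psi-\bar\psi^2/6)/7$, and integration yields (A3). ∎

**Proof of Theorem 1.** Combine Lemmas 1 and 2. The assumed bound on $\Lambda_q$ implies the condition on $\lambda_q$. It also gives $21\sum_qe^{-\Lambda_q/64}\le\alpha\sum_qL_q/J\le\alpha$. ∎

**Proof of Theorem 2.** For the upper bound, put $n_0=\lceil\delta/768\rceil$. If $\Lambda^*(n_0,\beta)\le64\log(63/\beta)$, the claim follows from $\epsilon^*\le\delta$.

Otherwise, take a test whose exponent $\Lambda$ exceeds $64\log(63/\beta)$. For $n\ge n_0$, let $S_n$ be its rejection indicator on the first $n_0$ observations of each sample, and let $S_n=0$ for smaller $n$. Apply Theorem 1 with $J=3\delta$, $L_1\in[\delta,2\delta]$, $\alpha=\beta$ and $u=\log(12/\beta)$. The error is at most $1+64\delta u/\Lambda$ except with probability $17\beta$. Let $\Lambda\uparrow\Lambda^*(n_0,\beta)$.

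For the lower bound, put $\epsilon=\epsilon^*(\delta,\beta)$ and $b=2\epsilon+1$. We may assume that $b\le\delta$. Given two samples of size $3\delta$ and a batch $A$ of $b$ observations, apply the estimator to
$$(x_1,\dots,x_\delta,\ A,\ y_1,\dots,y_{2\delta-b}),$$
and set $\chi(A)=\mathbb I(\hat k\le\delta+\epsilon)$. A fresh batch from $Q$ gives $k=\delta$, and one from $P$ gives $k=\delta+b$. So $\chi$ equals $1$ or $0$ respectively, except with probability $\beta$.

Form $\nu=\lfloor\delta/b\rfloor$ disjoint batches from the last $\delta$ observations of each sample. Let $S$ be the sum of $\chi$ over the $y$-batches minus its sum over the $x$-batches.

On $\mathcal C$, we have $\nu-S\ge0$ and $\mathbb E(\nu-S)\le2\beta\nu$, so $\mathbb P(S<\nu/2)\le4\beta$. Under any common law, condition on the observations outside the batches. The $2\nu$ indicators are then independent and identically distributed, and Hoeffding's inequality gives $\mathbb P(S\ge\nu/2)\le e^{-\nu/4}$. Hence $4\Lambda^*(3\delta,4\beta)\ge\nu>\delta/b-1$. ∎

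## Appendix B. Proofs for Section 3

Let $\mathsf k_n(\Delta,\Delta')$ be the integrand in (3). Let $\mathcal L_\pi$ be the likelihood ratio of $\int N(0,I+\Delta^{[n]})\,\pi(d\Delta)$ with respect to $N(0,I)$. Gaussian integration gives
$$\mathbb E_0\mathcal L_\pi\mathcal L_{\pi'}=\iint\mathsf k_n\,d\pi\,d\pi'.$$
Thus $e^{\Phi_n}=\min_\pi\mathbb E_0\mathcal L_\pi^2$, a convex problem whose minimum is attained by compactness. In particular, $\Phi_n$ is nonnegative and nondecreasing in $n$.

**Lemma 3.** A minimiser $\pi$ satisfies $\int\mathsf k_n(\Delta,\cdot)\,d\pi\ge e^{\Phi_n}$ for all $\Delta\in\mathcal D$. Also, $\Phi_{n'}\ge n'\Phi_n/(4n)$ for $n'\ge n\ge m$.

**Proof.** For the first claim, differentiate the objective along the segment from $\pi$ to the point mass at $\Delta$.

It follows that $e^{-\Phi_n/2}\mathcal L_\pi$ has null second moment one, and mean at least $e^{\Phi_n/2}$ under every $\Delta\in\mathcal D$. A sample of length $n'$ contains $\nu=\max(1,\lfloor n'/(2n)\rfloor)\ge n'/(4n)$ independent stretches of length $n$. Multiply this statistic over the stretches. The Cauchy–Schwarz inequality then gives $\Phi_{n'}\ge\nu\Phi_n$. ∎

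Let $\mathcal G$ denote the centred complex Gaussian vectors whose real and imaginary parts have joint covariance at most $I/2$. Such a vector satisfies $\mathbb EWW^*\le I$, and $W^\circ$ is again in $\mathcal G$. It is *circular* if $\mathbb EWW^\top=0$, or equivalently if its law is invariant under multiplication by unit complex numbers.

**Lemma 4.** If $W\in\mathcal G$ and $f\ge0$, then
$$\mathbb E\{1/\mathcal Kf(W)\}\le\{\mathbb E\sqrt{f(W^\circ)}\}^{-2}.$$

**Proof.** We use the following inequality of Borell (1982). If $U',V$ are standard Gaussian vectors, jointly Gaussian with cross-covariance $\rho I$, and $f\ge0$, then
$$\|\mathbb E\{f(V)\mid U'\}\|_q\ge\|f(V)\|_b\qquad\text{for }q<b<1,\quad\rho^2\le\frac{1-b}{1-q}.$$
We take $q=-1$ and $b=\rho=1/2$.

Diagonalise the real covariance of $W$, with eigenvalues $c_i\le1/2$. Then $W$ and $W^\circ$ are coordinatewise rescalings of standard vectors $U$ and $V$, whose coordinate pairs are independent with correlations
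$$\rho_i=\frac{\sqrt{c_i}/2}{\sqrt{c_i/4+3/8}}\le\frac12.$$
Realise them as a Gaussian Markov chain $U\to U'\to V$ with correlations $2\rho_i$ and $1/2$. Apply conditional Jensen's inequality to the first link and Borell's inequality to the second. ∎

**Lemma 5.** We have $\mathbb EF(\zeta)=1$. If $W_1,\dots,W_r\in\mathcal G$ are independent with pseudo-covariance $2\Delta^{[2m]}$, where $\Delta\in\mathcal D_l$, then
$$\mathbb E\sqrt{F(W)}\ge\omega_l^{1/2}e^{\Phi_n(\mathcal D_l)/2},\qquad n=(r-1)m.$$

**Proof.** Let $V$ be a centred complex Gaussian vector with $\mathbb EVV^*\le I$ and pseudo-covariance $C$. For symmetric $A$ with $\|A\|_{\rm op}<1$,
$$\mathbb Ee^{V^\top AV/2}=\exp\sum_{j\ge1}\frac{\operatorname{tr}(AC)^j}{2j}=\det(I-AC)^{-1/2}.\tag{7}$$
Indeed, write $V=LU$ with $U$ real standard Gaussian. The usual formula for $\mathbb Ee^{U^\top QU/2}$ extends analytically to complex symmetric $Q$ of norm below one. Apply it to $Q=L^\top AL$.

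The matrix $B$ has orthonormal rows, so $B\zeta$ is again standard. Apply (7) to $(B\zeta,\overline{B\zeta})$ with $A=\operatorname{diag}(\Delta^{[n]},\Delta'^{[n]})$. The result is $\mathsf k_n(\Delta,\Delta')$. Integrating gives $\mathbb E|f_l(\zeta)|^2=1$.

Next, $\Delta^{[n]}$ is block tridiagonal in blocks of $m$ time points. Since $e^{\mathrm i\pi/3}+e^{-\mathrm i\pi/3}=1$ and $e^{\mathrm i\pi/6}e^{-\mathrm i\pi/6}=1$, the diagonal and adjacent blocks of the pseudo-covariance of $BW$ are those of $\Delta^{[n]}$. Its other blocks vanish. By (7) and Lemma 3,
$$\mathbb Ef_l(W)=e^{-\Phi_n/2}\int\mathsf k_n(\Delta,\cdot)\,d\pi_l\ge e^{\Phi_n/2}.$$
Finally, $\sqrt F\ge\omega_l^{1/2}|f_l|$. ∎

**Proof of Theorem 3.** We verify (A1)–(A3) for rule (4). Each $f_l$ is entire and nonzero, and $F(w)\le e^{|w|^2/2}$. So all $G_j$ are positive and finite. By Lemma 5, $G_0=1$, and by construction $\mathbb E_\zeta g_j(\zeta)=1$.

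*No change.* For circular Gaussian $U$, averaging over the phase of $U$ gives $F(w)\le\mathbb EF(w+U)$. This property is preserved by $\mathcal K$, by fixing some arguments and by integrating out others. Hence $G$ and every $g_j$ have it.

If $W\in\mathcal G$ is circular, there is an independent circular Gaussian $U$ such that $W+U$ has the law of $\zeta$. Therefore $\mathbb EG(W)\le1$ and $\mathbb Eg_j(W)\le1$, in the appropriate dimensions. For two independent blocks with the same law, $w(x,y)^\circ$ is circular and in $\mathcal G$. This proves (A1), and (A2) follows from Hölder's inequality.

*Change $q$.* We have $\delta_q/(5m)\le L_q\le\delta_q/(3m)$ and $L_q\ge384$. For $r\ge\max(4,L_q/192)$, it follows that $(r-1)m\ge\lceil\delta_q/1280\rceil$.

Each $V_j^\circ$ has pseudo-covariance $\Delta_q^{[2m]}/64$. Lemmas 4 and 5 give $\mathbb Ee^{-H}\le e^{-\Lambda_q}$. So $H\ge\Lambda_q/2$ except with probability $e^{-\Lambda_q/2}$.

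Put $b_j=2\log\mathbb E\{\sqrt{g_j(V_j)}\mid V_1,\dots,V_{j-1}\}$. Since $e^H=\prod_jg_j(V_j)$, successive conditioning gives
$$\mathbb E\exp\Big\{\Big(H-\sum_jb_j\Big)/2\Big\}=1.$$
Thus $H-\sum_jb_j\le\Lambda_q/4$ except with probability $e^{-\Lambda_q/8}$. Outside the two exceptional events, Hölder's inequality and Lemma 4 yield
$$\int g^{-1}\,d(P_{q-1}\otimes P_q)\le\exp\Big(-\frac1r\sum_jb_j\Big)\le e^{-H/(2r)}.$$
So (A3) holds with $\lambda_q=\Lambda_q/2$ and $\rho_q=2e^{-\Lambda_q/8}$.

Since $192J/L_q\le240T/\delta_q$ and $\sum_q\delta_q\le T$, Lemma 1 applies, with $7\sum_q\rho_q\le\alpha$. Finally, $|\hat\eta_q-\eta_q|\le4m(|\hat k_q-k_q|+1)$, and on $\Omega$ we have $4m/\hat\gamma_q\le16mL_q/\Lambda_q\le6\delta_q/\Lambda_q$. ∎

**Proof of Corollary 1.** Monotonicity of $\Phi$ verifies the conditions of Theorem 3. Lemma 3 gives $\delta_q/\Lambda_q\le4\cdot1280\,n/\Phi_n\le8\delta/\Phi_n$. Take $u=\log\{12T/(\alpha\delta)\}$ and use $N\le T/\delta$. ∎

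**Proof of Theorem 4.** Start from standard white noise. To *perturb* an interval of length $n$, draw $\Delta\sim\pi$ and replace the observations on it by an independent $N(0,I+\Delta^{[n]})$ vector. Given the draws, all models below belong to $\mathcal P(\delta,\mathcal D)$.

For (5), let $\pi$ attain $\Phi_\delta$. Perturb $((j-1)\delta,j\delta]$, with $j$ uniform on $\{1,\dots,\lfloor T/\delta\rfloor-1\}$. The likelihood ratios of these intervals are independent under white noise. The mixture therefore has $\chi^2$-divergence $(e^{\Phi_\delta}-1)/(\lfloor T/\delta\rfloor-1)$ from white noise. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

For (6), let $\pi$ attain $\Phi_{2\delta}$. Let $D(n)$ be the Kullback–Leibler divergence of a perturbed interval of length $n$ from white noise. The increment $D(n)-D(n-1)$ is the expected divergence from $N(0,I)$ of the conditional law of the last observation given its predecessors. The mixture is stationary, and further conditioning cannot reduce this expected divergence. Hence $D$ is convex. Also $D(2\delta)\le\Phi_{2\delta}$, by Jensen's inequality.

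On a stretch of length $3\delta$, compare perturbing the first $\delta+\epsilon$ points with perturbing the first $\delta$. By the chain rule and convexity, the divergence between the two laws is
$$D(\delta+\epsilon)-D(\delta)\le\frac\epsilon\delta\{D(2\delta)-D(\delta)\}\le\frac{\epsilon\,\Phi_{2\delta}}\delta.$$
By the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, the Bayes error under equal prior weights is at least $\frac14e^{-\epsilon\Phi_{2\delta}/\delta}$.

Repeat the construction independently on $\lfloor T/(3\delta)\rfloor$ stretches. An estimator with $\hat N=N$ and all errors below $\epsilon/2$ identifies every choice. The best probability of doing so is the product of the individual Bayes success probabilities, which gives (6). ∎

## Appendix C. Proofs for Section 4

**Proof of Proposition 1.** The kernel is $\det(I-a^2OO'^\top)^{-n}$. By convexity and invariance, Haar measure is a minimiser. By Molien's formula, $\mathbb E\det(I-zO)^{-n}$ is the generating function, by degree, of the dimensions of the orthogonally invariant polynomials in $n$ vectors of $\mathbb R^k$. These polynomials are generated by the $n(n+1)/2$ inner products, which are algebraically independent for $n\le k$ (Weyl, 1939). The generating function is therefore $(1-z^2)^{-n(n+1)/2}$. Put $z=a^2$. ∎

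**Proof of Proposition 2.** By convexity, it suffices to consider sign-symmetric $\pi$. For independent draws, write $x=\operatorname{tr}\Delta\Delta'=2\langle\theta,\theta'\rangle$, so that $|x|\le1/8$.

*Upper bound.* The coefficient of $z^j$ in $\det(I-z\Delta\Delta')^{-n/2}$ is
$$\frac1{j!}\sum_{\tau}\ \prod_{\text{cycles }C\text{ of }\tau}\frac n2\operatorname{tr}(\Delta\Delta')^{|C|},$$
where $\tau$ ranges over the permutations of $j$ objects. Each product of traces is the inner product of $\Delta^{\otimes j}$ with an index permutation of $\Delta'^{\otimes j}$. By Cauchy–Schwarz, its mean is at most $\|\mathbb E\Delta^{\otimes j}\|^2=\mathbb Ex^j$. Hence $e^{\Phi_n}\le\mathbb E(1-x)^{-n/2}$.

With $x=\tanh y$, the even part of $(1-x)^{-n/2}$ is
$$(\cosh y)^{n/2}\cosh(ny/2)\le\cosh(ny)\le\cosh(2nx).$$
Thus $e^{\Phi_n}\le\mathbb Ee^{4n\langle\theta,\theta'\rangle}$.

Choose a uniform support of size $s$, with independent entries $\pm\kappa/\sqrt s$, and put $t=4n\kappa^2$. The last expectation is at most $e^t$. It also equals $\mathbb E\cosh(t/s)^{V}$, where $V$ is the hypergeometric overlap of the supports. Comparison with sampling with replacement bounds this by $\exp\{(s^2/d)(\cosh(t/s)-1)\}$.

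*Lower bound.* Under white noise, the variables $X_{tj}X_{tl}$ for $j<l$ and $(X_{tj}^2-1)/\sqrt2$ are orthonormal, as are their products over distinct times. Under $\Delta$, the means of these variables are the coordinates of $\theta$. Bessel's inequality gives
$$\mathbb E_0\mathcal L_\pi^2\ge\mathbb E(1+\langle\theta,\theta'\rangle)^n.$$
For $|z|\le1$, the even part of $(1+z)^n$ is at least both $1+\binom n2z^2$ and $(1+|z|)^n/2$. The first dominates $\cosh(nz/4)$ when $n|z|\le8$, and the second does so otherwise. So $\mathbb E_0\mathcal L_\pi^2\ge\mathbb Ee^{n\langle\theta,\theta'\rangle/4}$.

This is the null second moment of the mixture likelihood ratio for $Y\sim N(\mu,I_d)$, with $\mu=\sqrt n\,\theta/2$. By Cauchy–Schwarz, it is at least $e^u/4$ if some test has level $e^{-u}$ and power at least $1/2$ at every such $\mu$.

For $u\ge1$, put $b=4\log(1+\sqrt{du}/s)$ and use the statistic $\sum_i(Y_i^2-b)_+$. Under the null, each summand has $j$th moment at most $2^{j+1}j!\,e^{-b/2}$. Since $\sqrt{du}\,e^{-b/4}\le sb/4$, Bernstein's inequality gives level $e^{-u}$ at a threshold $C(sb+u)$ above the null mean, for a universal $C$.

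On $s$ coordinates containing the support of $\mu$, bound the summands below by $Y_i^2-b$. The resulting statistic has mean at least $|\mu|^2-sb$ above the null mean. Its standard deviation is $O(|\mu|+sb)$, because $sb\ge2\sqrt s$. Chebyshev's inequality gives power $1/2$ once $|\mu|^2\ge C'(sb+u)$.

Take $u=\varphi(cn\kappa^2)$. Since $\cosh x-1\le(e^x-1)^2$ for $x\ge0$, we have $sb+u\le5cn\kappa^2$. The condition therefore holds for small enough $c$. If this $u$ is below one, the claim follows from $\Phi_n\ge0$. ∎
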